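# Unlabeled Mixtures of Graphical Models Determine the Graph of Every Class

Claude

*Autonomous unpublished manuscript*

## Abstract

A basic question about heterogeneous data is whether the dependence graph of each hidden subpopulation can be recovered from the pooled distribution. The main existing guarantees use conditional independences shared by all classes, and these disappear once the graphs together cover every pair of features. In this work, we show that no shared independence is needed. For continuous features, or discrete features with polynomially many values, a generic mixture of arbitrary incomplete Markov networks determines the number of classes and all of their graphs: they form the unique fitting model of least dimension. This holds even when the class distributions themselves are not identifiable. We also give a closed formula for the dimension, and a necessary and sufficient condition for identifying the class distributions. For mixtures of Bayesian networks, the theory recovers the moral graphs and, under a graphical condition, the Markov equivalence classes, without interventions.

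## 1 Introduction

Many datasets pool several populations in which the features interact in different ways. A standard model has observed features $X=(X_1,\dots,X_n)$ and a hidden label $Y\in[k]$, and lets $P(X\mid Y=c)$ follow its own graph $G_c$. Such a collection of graphs is called a multinet (Geiger & Heckerman, 1996). Mixtures of trees (Meilă & Jordan, 2000) and of directed acyclic graphs (DAGs; Thiesson et al., 1998) are examples. The goal is to learn $k$ and $G_1,\dots,G_k$ from $P(X)$ alone.

Whether this is possible is not evident. Mixing creates dependence between features that are adjacent in no class. Even after the true edges are found, one must decide which of them occur together. A natural plan is to identify the class distributions first and then read off their graphs, but those distributions are often not identifiable.

Existing theory therefore works with the union of the graphs. Anandkumar et al. (2012) recover the components when the union graph has an isolated vertex and small separators. Saeed et al. (2020) learn a union of DAGs from independence tests. Neither approach recovers the classes when the union graph is complete, which already happens for two paths on four vertices. To our knowledge, it has been open whether different multinets can describe the same distributions in general.

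We view the label as a node of a Markov network, following the work of Ng et al. (2025) on domain adaptation with labeled sources. Building on Zhang et al. (2024), they differentiate the identity between two representations of the same data. Linear independence then forces zeros in a Jacobian, and a minimal model recovers the Markov network, with only mixing among *intimate neighbors* left over. They also find that the label's Markov blanket must be divided into finer subspaces. Our proof that the label is identifiable resembles their Jacobian argument, but works in parameter space, where the values of $X$ take the role of the domains. For our main result, we divide the tangent space of the mixture into subspaces indexed by sets of factors, and show that their dimensions encode the graphs.

This gives an unconditional answer in terms of the graphs. If the features have enough values and no class has a complete graph, distinct multinets are never equivalent (Theorem 2). The same decomposition gives the dimension of every multinet (Theorem 1) and tells exactly when the label is identifiable too (Theorem 3).

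## 2 Related Works

### 2.1 Mixtures of Graphical Models

Mixtures with three conditionally independent groups of features are generically identifiable, given enough values per group (Kruskal, 1977; Hall & Zhou, 2003; Allman et al., 2009). Stanghellini & Vantaggi (2013) study local identifiability for two classes with one known graph. Kanamori et al. (2026) use marginal independence together with several observed mixtures.

The closest work is Anandkumar et al. (2012), who allow unknown class-specific graphs. They list the need for a feature that is independent of all others given the label as a restriction of their method. We remove all conditions on the union graph. Unlike them, we do not give an efficient algorithm.

For mixtures of DAGs, independence tests cannot in general tell true edges from edges created by mixing, and Varıcı et al. (2024) use interventions to separate them. Corollary 2 shows when the observational distribution generically suffices.

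### 2.2 Dimension and Identification of Latent Variable Models

Geiger et al. (1996) observed that the dimension of a hidden-variable model can be smaller than its parameter count. They proposed using this *effective dimension* for model selection. Montúfar & Morton (2017) and Blomenhofer & Casarotti (2023, 2025) give conditions under which the two numbers agree for mixtures. For mixtures from a single variety, Casarotti & Mella (2019) and Massarenti & Mella (2022) derive identifiability from such agreement. We also treat the case where the numbers differ, and compute the gap.

Comparing algebraic varieties to identify a discrete structure is standard for phylogenetic mixtures (Allman et al., 2011; Long & Sullivant, 2015). We borrow two further tools: the quadratic phases behind mutually unbiased bases (Wootters & Fields, 1989), and a spectral gap argument for sums of projections (Fannes et al., 1992).

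## 3 A Generative Model with Class-Specific Graphs

Let $X_i$ take values in a set $\Omega_i$ of size $N_i\ge2$. Continuous features are treated in Section 4.4. Write $\Omega=\prod_i\Omega_i$. For $s\subseteq[n]$, let $N_s=\prod_{i\in s}N_i$, and let $K_s$ be the space of functions on $\Omega$ that depend only on $x_s$.

A *structure* $\Delta$ is a family of subsets of $[n]$, called *scopes*, that cover $[n]$ and of which none contains another. The maximal cliques of a Markov network form a structure, and general factor graphs are allowed too. A *multinet* is a multiset $\mathcal D=\{\Delta_1,\dots,\Delta_k\}$ of structures. The data are generated by

$$
F_c(x):=P(Y=c,X=x)=\prod_{e\in\Delta_c}\varphi_{c,e}(x_e),\qquad p(x)=\sum_{c=1}^kF_c(x),\tag{1}
$$

with arbitrary positive potentials $\varphi_{c,e}$. Only $p$ is observed. We drop the constraint that $p$ sums to one, since a common scale affects none of our identifiability statements. A property is *generic* if it holds outside a closed null set of potentials.

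Let $L_c=\sum_{e\in\Delta_c}K_e$, so that $\log F_c\in L_c$. The *parameter count* of $\mathcal D$ is $\sum_c\dim L_c$. Let $\mathcal V(\mathcal D)\subseteq\mathbb C^\Omega$ be the Zariski closure of the set of all $p$ of the form (1). Its dimension $D(\mathcal D)$ is the effective dimension. We say that $\mathcal D$ *fits* $p$ if $p\in\mathcal V(\mathcal D)$. This includes exact representations, representations with zero potentials, and their limits. Hats denote the quantities of a candidate model.

## 4 Identifiability Theory

One can always add edges or split a class without changing $p$, so the true multinet can only be singled out as the simplest one that fits. Section 4.1 computes the measure of simplicity. Section 4.2 identifies the graphs, Section 4.3 identifies the label, and Section 4.4 covers continuous features and DAGs.

A *factor* of $\mathcal D$ is a pair $v=(c,e)$ with $e\in\Delta_c$. We write $e_v$ for its scope.

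**Assumption 1** (No saturated class). No $\Delta_c$ equals $\{[n]\}$.

For Markov networks, this says that no single graph is complete. It is necessary, because a saturated class can absorb all the others.

**Assumption 2** (Enough values). The true multinet and every candidate have at most $r$ factors, and $N_i\ge200r^3$ for all $i$.

Some condition of this kind is necessary as well. With two features and $N$ values each, all mixtures of $N$ or more product distributions have the same variety.

### 4.1 Linked Factors and the Effective Dimension

Factors $(c,e)$ and $(c',e')$ with $c\ne c'$ are *linked* if every scope of $\Delta_c$ and of $\Delta_{c'}$ is contained in $e$ or in $e'$. In that case, both classes split the features into the same three groups, $e\setminus e'$, $e\cap e'$ and $e'\setminus e$, and the middle group separates the outer two. This resembles the split into parents, spouses and children of Ng et al. (2025). Each of the two classes is unconstrained on one side, which lets them trade probability mass.

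Two factors are *adjacent* if they are linked or belong to the same class. A *bundle* is a nonempty set $Q$ of pairwise adjacent factors. It is *pure* if it lies in one class and *mixed* otherwise. Put $s(Q)=\bigcap_{v\in Q}e_v$.

**Theorem 1** (Effective dimension). *Under Assumptions 1 and 2,*

$$
D(\mathcal D)=\sum_{\text{bundles }Q}(-1)^{|Q|+1}N_{s(Q)}=\sum_{c=1}^k\dim L_c-\sum_{\text{mixed }Q}(-1)^{|Q|}N_{s(Q)}.
$$

The proof is in Appendix A. Links between pairs of classes thus account for all redundancy among the parameters.

### 4.2 Identifiability of the Class-Specific Graphs

Many multinets have the same dimension, and links allow large changes to the class distributions. Our main result says that the graphs can nevertheless be told apart.

**Theorem 2** (Identifiability of the multinet). *Suppose that Assumptions 1 and 2 hold.*

*(a) A candidate satisfies $\mathcal V(\hat{\mathcal D})=\mathcal V(\mathcal D)$ if and only if $\hat{\mathcal D}=\mathcal D$.*

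*(b) For generic potentials, every candidate $\hat{\mathcal D}\neq\mathcal D$ that fits $p$ has $\mathcal V(\hat{\mathcal D})\supsetneq\mathcal V(\mathcal D)$ and $D(\hat{\mathcal D})>D(\mathcal D)$.*

The proof is in Appendix B. The fitting multinet of least dimension is therefore unique. It has the true number of classes and the true graphs, with their multiplicities. No sparsity is assumed, and no relation among the graphs.

### 4.3 Identifiability of the Joint Distribution

We next ask when $P(X,Y)$ is determined too. Let $S_c=\bigcap_{e\in\Delta_c}e$. For a Markov network, $S_c$ is the set of features adjacent to all other features. If $Y$ is joined to every feature, these are its intimate neighbors in the sense of Zhang et al. (2024).

A representation $p=\sum_{j=1}^{\hat k}\hat F_j$ is a *relabeling* of (1) if $\hat k=k$ and there are permutations $\sigma_x$ of $[k]$, for $x\in\Omega$, such that

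$$
\hat F_{\sigma_x(c)}(x)=F_c(x),\qquad\hat\Delta_{\sigma_x(c)}=\Delta_c,\qquad\sigma_x(c)\text{ depends only on }x_{S_c}.
$$

The permutation is constant unless two classes share a structure with $S_c\neq\emptyset$. In that case the dependence on $x_{S_c}$ is unavoidable, since the two classes can be swapped at any one value of $x_{S_c}$.

**Theorem 3** (Identifiability of the label). *Suppose that Assumptions 1 and 2 hold.*

*(a) If two factors are linked, then for every choice of positive potentials there is a continuum of representations of $p$ with multinet $\mathcal D$ and different class probabilities.*

*(b) If no factors are linked, then for generic potentials every positive representation of $p$ by a candidate with $D(\hat{\mathcal D})\le D(\mathcal D)$ is a relabeling of (1).*

When there are many features and the scopes are small, Assumption 2 can be dropped.

**Proposition 1** (Small alphabets). *Let $d=\max_c\dim L_c$, and suppose that $2kd^2\le|\Omega|$. For generic potentials, every positive representation of $p$ whose parameter count is at most that of $\mathcal D$ is a relabeling of (1).*

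For example, this covers mixtures of up to $2^n/(8n^2)$ unknown trees on $n$ binary features. Both results are proved in Appendix C.

### 4.4 Continuous Features and Mixtures of DAGs

Now let $X\in[0,1]^n$, with positive continuous potentials. Let $D(\mathcal D;N)$ be the effective dimension when every feature has $N$ values. For large $N$, it is the polynomial given by Theorem 1. To express genericity, let the functions $\log\varphi_{c,e}$ be independent Gaussian processes with continuous, strictly positive definite covariances and $\alpha$-Hölder paths for some $\alpha>0$. Squared exponential kernels qualify.

**Corollary 1** (Nonparametric mixtures). *Under Assumption 1, the following hold almost surely.*

*(a) Every multinet $\hat{\mathcal D}\ne\mathcal D$, of any size, that represents $p$ with continuous potentials has $D(\hat{\mathcal D};N)>D(\mathcal D;N)$ for all large $N$.*

*(b) The representation with multinet $\mathcal D$ is unique up to one permutation of the classes if and only if no factors are linked.*

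Finally, return to discrete features and let class $c$ be a Bayesian network on a DAG $\mathcal G_c$. Let $\Delta_c$ consist of the maximal sets of the form $\{i\}\cup\mathrm{PA}(i;\mathcal G_c)$. This structure determines the moral graph of $\mathcal G_c$. Let $D^-$ denote the effective dimension after one value of each feature is deleted.

**Corollary 2** (Mixtures of DAGs). *Suppose that all in-degrees are at most $n-2$, and that Assumption 2 holds with $N_i>200r^3$. For almost all conditional probability tables, the following hold.*

*(a) $\mathcal D$ is the unique minimizer of $D^-$ among the candidates that represent $p$. Hence $k$ and all moral graphs are identifiable.*

*(b) If no factors are linked and no two classes share a structure with $S_c\ne\emptyset$, then the functions $F_c$ and the Markov equivalence class of every $\mathcal G_c$ are identifiable.*

There are no links whenever all in-degrees are below $n/2-1$, since two scopes then cannot cover $[n]$. The DAGs need not have a common causal order. The proofs are in Appendix D.

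## 5 Model Selection Approach

The theory gives a consistent score for discrete data. Given $M$ independent samples, let $\ell(\hat{\mathcal D})$ be the supremum of the log-likelihood over distributions of the form (1) with multinet $\hat{\mathcal D}$. Among multinets with at most $r$ factors, select a maximizer of

$$\ell(\hat{\mathcal D})-\tfrac12D(\hat{\mathcal D})\log M.$$

The penalty comes from Theorem 1, or from $D(\hat{\mathcal D})=|\Omega|$ if a class is saturated.

**Corollary 3** (Consistency). *Under Assumptions 1 and 2 and for generic potentials, the selected multinet equals $\mathcal D$ with probability tending to one.*

This is proved in Appendix D. It holds even when the class distributions cannot be estimated consistently.

## 6 Examples

In the table, every feature has $N$ values, $N$ is large, and $12$ abbreviates the scope $\{1,2\}$. The multinet is identifiable in every row.

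| Multinet | Parameter count | Dimension | Label identifiable |
|---|---|---|---|
| $k\ge2$ copies of $\{1,2\}$ (two singleton scopes) | $2kN-k$ | $2kN-k^2$ | no |
| $\{1,23\},\{2,13\},\{3,12\}$ | $3N^2+3N-3$ | $3N^2-2$ | no |
| $\{12,23\},\{12,13\},\{13,23\}$ | $6N^2-3N$ | $6N^2-3N$ | yes |
| $\{12,23,34\},\{13,14,24\}$ | $6N^2-4N$ | $6N^2-4N$ | yes |
| $\{12,13,34\},\{14,23,24\}$ | $6N^2-4N$ | $6N^2-4N$ | yes |

The first row recovers the dimension of the matrices of rank $k$. In all other rows the union graph is complete. The last two multinets use the same six edges and have the same dimension, yet a generic distribution reveals which edges belong together.

## 7 Conclusion

A generic unlabeled mixture determines the graphs of its classes, provided that none is complete and the features have enough values. Links between pairs of classes govern both the effective dimension and the identifiability of the label. Our guarantees concern generic parameters and do not address computation. Finite-sample rates, efficient algorithms, and the best possible bound in Assumption 2 remain open.

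## References

- Allman, E., Matias, C., Rhodes, J. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.*
- Allman, E., Petrović, S., Rhodes, J., Sullivant, S. (2011). Identifiability of two-tree mixtures for group-based models. *IEEE/ACM TCBB.*
- Anandkumar, A., Hsu, D., Huang, F., Kakade, S. (2012). Learning high-dimensional mixtures of graphical models. arXiv:1203.0697.
- Blomenhofer, A., Casarotti, A. (2023). Nondefectivity of invariant secant varieties. arXiv:2312.12335.
- Blomenhofer, A., Casarotti, A. (2025). On defectivity of joins, reducible secants and Fröberg's conjecture. arXiv:2509.10443.
- Bochnak, J., Coste, M., Roy, M.-F. (1998). *Real Algebraic Geometry.* Springer.
- Casarotti, A., Mella, M. (2019). From non defectivity to identifiability. arXiv:1911.00780.
- Fannes, M., Nachtergaele, B., Werner, R. (1992). Finitely correlated states on quantum spin chains. *Commun. Math. Phys.*
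- Geiger, D., Heckerman, D. (1996). Knowledge representation and inference in similarity networks and Bayesian multinets. *Artif. Intell.*
- Geiger, D., Heckerman, D., Meek, C. (1996). Asymptotic model selection for directed networks with hidden variables. *UAI.*
- Hall, P., Zhou, X.-H. (2003). Nonparametric estimation of component distributions in a multivariate mixture. *Ann. Statist.*
- Harris, J. (1992). *Algebraic Geometry: A First Course.* Springer.
- Kanamori, T., Hirose, Y., Yamamoto, S. (2026). Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914.
- Kruskal, J. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.*
- Long, C., Sullivant, S. (2015). Identifiability of 3-class Jukes–Cantor mixtures. *Adv. Appl. Math.*
- Massarenti, A., Mella, M. (2022). Bronowski's conjecture and the identifiability of projective varieties. Preprint.
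- Meek, C. (1995). Strong completeness and faithfulness in Bayesian networks. *UAI.*
- Meilă, M., Jordan, M. (2000). Learning with mixtures of trees. *JMLR.*
- Montúfar, G., Morton, J. (2017). Dimension of marginals of Kronecker product models. *SIAM J. Appl. Algebra Geom.*
- Ng, I., Li, Y., Li, Z., Zheng, Y., Chen, G., Zhang, K. (2025). A general representation-based approach to multi-source domain adaptation. *ICML.* arXiv:2604.23790.
- Saeed, B., Panigrahi, S., Uhler, C. (2020). Causal structure discovery from distributions arising from mixtures of DAGs. *ICML.*
- Stanghellini, E., Vantaggi, B. (2013). Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli.*
- Thiesson, B., Meek, C., Chickering, D., Heckerman, D. (1998). Learning mixtures of DAG models. *UAI.*
- Varıcı, B., Katz-Rogozhnikov, D., Wei, D., Sattigeri, P., Tajer, A. (2024). Interventional causal discovery in a mixture of DAGs. *NeurIPS.*
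- Wootters, W., Fields, B. (1989). Optimal state-determination by mutually unbiased measurements. *Ann. Phys.*
- Zhang, K., Xie, S., Ng, I., Zheng, Y. (2024). Causal representation learning from multiple distributions: a general setting. *ICML.*

# Supplementary Material

We use two standard facts.

**(F1)** Let $\Phi$ be a polynomial map between complex affine spaces, and let $\mathcal V$ be the Zariski closure of its image. Then $\mathcal V$ is irreducible, its dimension is the generic rank of $d\Phi$, and its proper subvarieties have smaller dimension. The image of any nonempty Zariski-open set contains a nonempty Zariski-open subset of $\mathcal V$ (Harris, 1992).

**(F2)** A semialgebraic subset of a smooth semialgebraic manifold either has an interior point or has null closure. A semialgebraic relation whose domain has an interior point admits a smooth selection on some open set (Bochnak et al., 1998).

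In Appendices A and B, potentials and function spaces are complex, and potentials vanish nowhere. Positive potentials are Zariski dense, so this does not change $\mathcal V(\mathcal D)$. A *deleted box* is a set $\{x\in\Omega:x_i\ne a\}$.

## A Proof of Theorem 1

For a factor $v=(c,e)$, put $\beta_v=F_c/\varphi_{c,e}$ and $V_v=\beta_vK_e=F_cK_e$. The differential of the map $\Phi:\varphi\mapsto p$ has image

$$T=\sum_vV_v=\sum_cF_cL_c.$$

For a bundle $Q$, let $V_Q=\bigcap_{v\in Q}V_v$. Use the inner product of the uniform distribution on $\Omega$, and let $W_Q$ be the orthogonal complement of $\sum_{Q'\supsetneq Q}V_{Q'}$ in $V_Q$. The sum runs over bundles. Downward induction on $Q$ gives

$$V_Q=\sum_{Q'\supseteq Q}W_{Q'}.\tag{2}$$

We state two intermediate results, derive the theorem from them, and then prove them.

**Lemma 1.** *Under Assumption 1, the following hold.*

*(a) A mixed bundle $Q$ has at most one factor from each class. The complements of its scopes are nonempty and pairwise disjoint. If $(c,e)\in Q$, then every other scope of $\Delta_c$ lies in $e_w$ for all $w\in Q\setminus\{(c,e)\}$.*

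*(b) For each bundle $Q$ there is a product $H_Q$ of potentials with $V_v=H_QK_{e_v}$ for all $v\in Q$. Hence $V_Q=H_QK_{s(Q)}$ and $\dim V_Q=N_{s(Q)}$.*

**Proposition 2.** *Suppose that Assumption 1 holds, that there are at most $r$ factors, and that all $N_i\ge182r^3$. Then $T=\bigoplus_QW_Q$ on a nonempty Zariski-open set of potentials.*

*Proof of Theorem 1.* Let $A$ be any set of factors. By (2) and Proposition 2,

$$
\dim\sum_{v\in A}V_v=\sum_{Q':\,Q'\cap A\ne\emptyset}\dim W_{Q'}=\sum_{Q\subseteq A}(-1)^{|Q|+1}N_{s(Q)}.\tag{3}
$$

For the second equality, substitute $N_{s(Q)}=\sum_{Q'\supseteq Q}\dim W_{Q'}$. The sum of $(-1)^{|Q|+1}$ over nonempty $Q\subseteq Q'\cap A$ equals one whenever $Q'\cap A\neq\emptyset$.

Taking all factors for $A$ and using (F1) gives the first formula. Taking the factors of class $c$ shows that its pure bundles contribute $\dim L_c$, which gives the second. ∎

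### A.1 Proof of Lemma 1

(a) Suppose that $(c,e)$ and $(c',e')$ are linked. The scopes cover $[n]$, so $e\cup e'=[n]$. No other scope of $\Delta_c$ lies in $e$, so all the others lie in $e'$. If $(c',e')$ were linked to two factors of class $c$, then every scope of $\Delta_c$ would lie in $e'$. This would force $e'=[n]$, contrary to Assumption 1. All three claims follow.

(b) For a pure bundle in class $c$, take $H_Q=F_c$. For a mixed bundle, take $H_Q=\prod_{w\in Q}\beta_w$. By (a), $\beta_w\in K_{e_v}$ for distinct $v,w\in Q$. Since $\beta_w$ vanishes nowhere, $H_QK_{e_v}=\beta_vK_{e_v}=V_v$. Finally, $K_s\cap K_t=K_{s\cap t}$. ∎

### A.2 Proof of Proposition 2

We construct one point at which the sum is direct, and then use semicontinuity.

**Step 1: a special point.** By Bertrand's postulate, there is a prime $q$ with $16r^2\le q\le32r^2$. Then $q>k$, $N_i\ge q^{3/2}$, and

$$\eta:=2/\sqrt q\le1/(2r).$$

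Identify $\Omega_i$ with $\{0,\dots,N_i-1\}$, and let $\omega$ be a primitive $q$-th root of unity. Let $E_c$ be the set of pairs $i<j$ that lie in a common scope of $\Delta_c$. Set

$$F_c(x)=\omega^{cR_c(x)},\qquad R_c(x)=\sum_ix_i^2+\sum_{(i,j)\in E_c}x_ix_j.$$

Assigning each term to a scope that contains its indices gives potentials $\varphi^*$ of modulus one. Let $P_v$ be the orthogonal projection onto $V_v$ at this point.

**Step 2: projections of adjacent factors commute.** Let $Q=\{v,w\}$ be a bundle. Multiplication by $H_Q$ is unitary. By Lemma 1(b), it conjugates the projections onto $K_{e_v}$ and $K_{e_w}$ into $P_v$ and $P_w$. The former are averages over sets of coordinates, so they commute.

**Step 3: $\|P_vP_w\|\le\eta$ for nonadjacent factors.** Let $v=(c,e)$ and $w=(c',e')$. For $a\in K_e$ and $b\in K_{e'}$, we must show

$$\big|\mathbb E\big[\omega^{cR_c-c'R_{c'}}a\bar b\big]\big|\le\eta\|a\|\|b\|.$$

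First suppose that some $i$ lies outside $e\cup e'$. Fix the other coordinates, so that $a$ and $b$ are constant. The exponent is quadratic in $x_i$, with leading coefficient $c-c'\not\equiv0\pmod q$. Each full period contributes a Gauss sum of modulus $\sqrt q$, and fewer than $q$ terms remain. The average of the phase over $x_i$ therefore has modulus at most $q^{-1/2}+q/N_i\le\eta$.

Otherwise $e\cup e'=[n]$. Since the factors are not linked, some scope of $\Delta_c$ or $\Delta_{c'}$ contains indices $i\in e\setminus e'$ and $j\in e'\setminus e$. Fix the other coordinates. Then $a$ depends only on $x_i$, and $b$ only on $x_j$. Up to unimodular functions of one variable, the phase is $\omega^{tx_ix_j}$ with $t\in\{c,-c',c-c'\}$, so $t\not\equiv0\pmod q$.

The matrix $(\omega^{tx_ix_j})$ is a submatrix of the tensor product of a $q\times q$ Fourier matrix and an all-ones matrix of size $\lceil N_i/q\rceil\times\lceil N_j/q\rceil$. Its norm is at most $\sqrt q\cdot2\sqrt{N_iN_j}/q=\eta\sqrt{N_iN_j}$.

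In both cases, the bound holds conditionally on the fixed coordinates. Cauchy–Schwarz over those coordinates finishes the step.

**Step 4: the sum is direct at $\varphi^*$.** Fix a bundle $Q$ and let $B=\sum_{w\notin Q}P_w$. For adjacent $w,w'$, Step 2 gives $\langle P_wg,P_{w'}g\rangle\ge0$. For nonadjacent ones, Step 3 gives

$$2\,\mathrm{Re}\langle P_wg,P_{w'}g\rangle\ge-\eta\big(\|P_wg\|^2+\|P_{w'}g\|^2\big).$$

Hence $\|Bg\|^2\ge(1-\eta r)\sum_{w\notin Q}\|P_wg\|^2\ge\frac12\langle g,Bg\rangle$ for all $g$. So every nonzero eigenvalue of $B$ is at least $1/2$, and

$$\langle g,Bg\rangle\ge\tfrac12\|g\|^2\qquad\text{for }g\in\operatorname{range}B=\sum_{w\notin Q}V_w.$$

Now let $g\in W_Q$ and $w\notin Q$. If $Q\cup\{w\}$ is a bundle, then by Step 2 $P_wg$ is the projection of $g$ onto $V_{Q\cup\{w\}}$, which is zero. Otherwise $w$ is nonadjacent to some $v\in Q$, and $\|P_wg\|=\|P_wP_vg\|\le\eta\|g\|$. Thus $\langle g,Bg\rangle\le r\eta^2\|g\|^2\le\frac14\|g\|^2$. It follows that

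$$W_Q\cap\sum_{w\notin Q}V_w=0.\tag{4}$$

Suppose that $\sum_Qg_Q=0$ with $g_Q\in W_Q$ not all zero. Take an inclusion-minimal $Q$ with $g_Q\ne0$. Every other bundle with a nonzero term contains a factor outside $Q$. So $g_Q\in\sum_{w\notin Q}V_w$, contradicting (4).

**Step 5: semicontinuity.** By Lemma 1(b), the spaces $T$ and $\sum_{Q'\supsetneq Q}V_{Q'}$ have spanning vectors that are polynomial in $\varphi$. On a nonempty Zariski-open set, their dimensions are at least those at $\varphi^*$. Since $\dim V_Q$ is constant, on this set

$$\sum_Q\dim W_Q(\varphi)\le\sum_Q\dim W_Q(\varphi^*)=\dim T(\varphi^*)\le\dim T(\varphi).$$

The spaces $W_Q(\varphi)$ span $T(\varphi)$ by (2), so their sum is direct. ∎

## B Proof of Theorem 2

Call potentials *regular* if the conclusion of Proposition 2 holds on $\Omega$ and on every deleted box. Under Assumptions 1 and 2, this is true on a nonempty Zariski-open set.

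Let $\Lambda(Q)$ be the set of scopes of a bundle $Q$. By Lemma 1(a), it is an antichain with $|Q|$ members. For a nonempty antichain $\Lambda$, let $\nu(\Lambda)$ be the number of bundles with $\Lambda(Q)=\Lambda$. The theorem rests on the following two results.

**Proposition 3.** *At regular potentials, the subspace $T\subseteq\mathbb C^\Omega$ determines the function $\nu$.*

**Proposition 4.** *Among multinets that satisfy Assumption 1, the function $\nu$ determines the multinet.*

*Proof of Theorem 2.* (a) Suppose that both varieties equal $\mathcal V$. We have $D(\mathcal D)\le r|\Omega|/\min_iN_i<|\Omega|$, so $\hat{\mathcal D}$ has no saturated class.

By (F1), some smooth point of $\mathcal V$ is the image of regular potentials of both models. The spaces $T$ and $\hat T$ lie in the tangent space of $\mathcal V$ at that point. Both have dimension $\dim\mathcal V$ by (3) and Theorem 1, so $T=\hat T$. Propositions 3 and 4 give $\hat{\mathcal D}=\mathcal D$. The converse is trivial.

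(b) If $\mathcal V(\mathcal D)\not\subseteq\mathcal V(\hat{\mathcal D})$, then $\Phi^{-1}(\mathcal V(\hat{\mathcal D}))$ is a proper algebraic set. It meets the positive potentials in a closed null set. Remove these sets for the finitely many candidates. Any remaining candidate that fits has $\mathcal V(\hat{\mathcal D})\supseteq\mathcal V(\mathcal D)$. If $\hat{\mathcal D}\ne\mathcal D$, the inclusion is strict by (a), and the dimension is larger by (F1). ∎

### B.1 Proof of Proposition 3

For $s\subseteq[n]$, let $T_s=\sum_{v:\,e_v\supseteq s}V_v$, so that $T_\emptyset=T$. We first show that $T$ determines these spaces:

$$T_s=\{g:\ gK_s\subseteq T\}.\tag{5}$$

The inclusion from left to right holds because $T_s$ is closed under multiplication by $K_s$.

For the converse, take $t\subseteq[n]$, $i\notin t$ and $a\in\Omega_i$. Let $Z_a$ be the subspace of $T_t$ supported on $\{x_i=a\}$. It is the kernel of restriction to the deleted box $\{x_i\ne a\}$, which maps $T_t$ onto the corresponding space for that box. Apply (3) on both boxes and subtract. Only bundles with $i\in s(Q)$ contribute, so

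$$\dim Z_a=\sum_{Q:\,s(Q)\supseteq t\cup\{i\}}(-1)^{|Q|+1}\frac{N_{s(Q)}}{N_i}=\frac{\dim T_{t\cup\{i\}}}{N_i}.$$

The space $T_{t\cup\{i\}}$ is closed under multiplication by the indicators $1_{x_i=a}$, so it is contained in $\bigoplus_aZ_a$. The dimensions agree, and therefore $Z_a\subseteq T_{t\cup\{i\}}$.

Adding the indices of $s$ one at a time, we find that every element of $T$ supported on a set $\{x_s=a\}$ lies in $T_s$. If $gK_s\subseteq T$, then $g=\sum_ag\,1_{x_s=a}$ is a sum of such elements. This proves (5).

Now order antichains by writing $\Lambda\preceq\Lambda'$ when each member of $\Lambda$ lies in a member of $\Lambda'$. This is a partial order. Put $\delta(\Lambda)=\sum_{Q:\,\Lambda(Q)=\Lambda}\dim W_Q$. By (2) and regularity, $T_s$ is the direct sum of those $W_Q$ for which some scope of $Q$ contains $s$. Therefore

$$\dim\bigcap_{s\in\Lambda}T_s=\sum_{\Lambda'\succeq\Lambda}\delta(\Lambda').$$

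By (5) and Möbius inversion, $T$ determines $\delta$.

Finally, sum the identity $N_{s(Q)}=\sum_{Q'\supseteq Q}\dim W_{Q'}$ over the bundles with $\Lambda(Q)=\Lambda$. A bundle $Q'$ contains exactly one such $Q$ if $\Lambda(Q')\supseteq\Lambda$, and none otherwise. Hence

$$\nu(\Lambda)\,N_{\bigcap\Lambda}=\sum_{\Lambda'\supseteq\Lambda}\delta(\Lambda'),$$

which determines $\nu$. ∎

### B.2 Proof of Proposition 4

The difficulty is that a mixed bundle can have the same scopes as a class. We resolve it by ordering the structures.

Call an unsaturated structure *split* if the complements of its scopes are pairwise disjoint. List the non-split structures first, by decreasing $|\Lambda|$. Then list the split ones by increasing $|\bigcap\Lambda|$, breaking ties by increasing $|\Lambda|$. Break any remaining ties arbitrarily.

**Claim.** *Let $\Lambda$ be an unsaturated structure. If class $c$ has a factor in a bundle $Q$ with $\Lambda(Q)=\Lambda$, then $\Delta_c$ equals $\Lambda$ or precedes it.*

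Suppose that $Q$ is pure and $\Delta_c\ne\Lambda$, so that $\Delta_c\supsetneq\Lambda$. If $\Delta_c$ is non-split, it precedes $\Lambda$. If it is split, then so is $\Lambda$. An extra scope has a nonempty complement disjoint from the other complements, so $\bigcap\Delta_c\subsetneq\bigcap\Lambda$. Again $\Delta_c$ precedes $\Lambda$.

Suppose that $Q$ is mixed and contains $(c,e)$. By Lemma 1(a), $\Lambda$ is split, so we may assume that $\Delta_c$ is split too. The other scopes of $\Delta_c$ lie in $t=\bigcap(\Lambda\setminus\{e\})\ne[n]$. Their complements are pairwise disjoint and all contain $[n]\setminus t$, so there is only one such scope. Thus $\Delta_c=\{e,u\}$, and $e\cap u\subseteq e\cap t=\bigcap\Lambda$.

It follows that $\Delta_c$ precedes $\Lambda$ unless $e\cap u=\bigcap\Lambda$ and $\Lambda=\{e,e'\}$ has two members. In that case $u$ and $e'$ both contain $[n]\setminus e$ and have the same intersection with $e$. So $u=e'$ and $\Delta_c=\Lambda$. This proves the claim.

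Now let $\mathcal D\ne\hat{\mathcal D}$, and let $\Lambda$ be the first structure whose multiplicities differ. Say it is more frequent in $\mathcal D$. By the claim, deleting all classes whose structures come after $\Lambda$ changes neither $\nu(\Lambda)$ nor $\hat\nu(\Lambda)$. After this deletion, $\mathcal D$ consists of $\hat{\mathcal D}$ and at least one extra copy of $\Lambda$.

Whether two factors are linked depends only on their scopes and the structures of their two classes. So every bundle of $\hat{\mathcal D}$ is a bundle of $\mathcal D$. The factors of an extra copy form one more bundle with scope set $\Lambda$. Hence $\nu(\Lambda)>\hat\nu(\Lambda)$. ∎

## C Proofs of Theorem 3 and Proposition 1

Function spaces are now real. Both positive results follow from the next proposition, whose proof adapts the Jacobian argument of Zhang et al. (2024) and resembles that of Ng et al. (2025).

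**Proposition 5.** *Suppose that Assumption 1 holds, and that $\sum_cF_cL_c$ is generically a direct sum on $\Omega$ and on every deleted box. Then, for generic potentials, every positive representation of $p$ whose parameter count is at most that of $\mathcal D$ is a relabeling of (1).*

*Proof of Theorem 3.* (a) Let $v=(c,e)$ and $w=(c',e')$ be linked. Then $\beta_w\in K_e$ and $\beta_v\in K_{e'}$. Replace $\varphi_v$ by $\varphi_v+\varepsilon\beta_w$, and $\varphi_w$ by $\varphi_w-\varepsilon\beta_v$. For small $\varepsilon$, both stay positive. This adds $\varepsilon\beta_v\beta_w$ to $F_c$ and subtracts it from $F_{c'}$. So $p$ is unchanged, while $P(Y=c)$ is strictly increasing in $\varepsilon$.

(b) By Theorem 2, the candidate is $\mathcal D$. All bundles are pure, so Proposition 2 shows that $\sum_cF_cL_c$ is generically direct on $\Omega$ and on every deleted box. Proposition 5 applies. ∎

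*Proof of Proposition 1.* The hypothesis gives $d<|\Omega|$, so no class is saturated. Let $\Omega'$ be $\Omega$ or a deleted box, viewed as a product of cyclic groups. The complexification of $L_c$ on $\Omega'$ has a basis $\Xi_c$ of at most $d$ characters.

Choose characters $\xi_1,\dots,\xi_k$ in turn so that the sets $\xi_c\Xi_c$ are disjoint. Each earlier class excludes at most $d^2$ choices, and $(k-1)d^2<|\Omega|/2\le|\Omega'|$, so this is possible. Characters are products of functions of one variable, so $F_c=\xi_c$ arises from complex potentials. The sum $\sum_cF_cL_c$ is direct there. Directness is the nonvanishing of a polynomial minor, so it holds generically. Apply Proposition 5. ∎

### C.1 Proof of Proposition 5

Use the coordinates $f_c=\log F_c\in L_c$. Fix one of the finitely many candidates with no larger parameter count. The tuples $(F_c)$ that admit a representation other than a relabeling form a semialgebraic set. By (F2), it suffices to show that this set has no interior point.

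Suppose that it has one. By (F2), there is a smooth map $f\mapsto\hat f$ on a connected open set such that

$$\sum_ce^{f_c}=\sum_je^{\hat f_j}\tag{6}$$

and $\hat f$ is never a relabeling. Shrink the set so that all the assumed sums are direct on it.

The differential of the left side of (6) is injective, so the differential of $f\mapsto\hat f$ is injective too. Hence the parameter counts are equal. After shrinking again, the map is a diffeomorphism onto an open set. Let $J_{cj}:\hat L_j\to L_c$ be the blocks of $\partial f/\partial\hat f$. Differentiating (6) gives

$$\hat F_j\lambda=\sum_cF_c\,J_{cj}\lambda\qquad(\lambda\in\hat L_j).\tag{7}$$

We use the following observation twice.

$(*)$ *If $g=\sum_cF_cm_c$ with $m_c\in L_c$, and $gK_s\subseteq T$, then $m_cK_s\subseteq L_c$ for every $c$.*

To see this, write $g\,1_{x_s=a}=\sum_cF_c\lambda_c^a$ with $\lambda_c^a\in L_c$. Directness on the boxes $\{x_i\neq a_i\}$, for $i\in s$, shows that $\lambda_c^a$ is supported on $\{x_s=a\}$. Directness on $\Omega$ gives $\sum_a\lambda_c^a=m_c$. Hence $m_c1_{x_s=a}=\lambda_c^a\in L_c$.

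We also use mixed differences. Taking a finite difference in each coordinate of a set $t$ annihilates $L_c$ whenever $t$ lies in no scope of $\Delta_c$.

**Step 1: the Jacobian acts pointwise.** Put $m_{cj}=J_{cj}1$. By (7) and $(*)$, we have $m_{cj}\hat L_j\subseteq L_c$. By directness, $J_{cj}\lambda=m_{cj}\lambda$.

**Step 2: $m_{cj}$ depends on $x$ only through $x_{S_c}$.** Differentiate $\hat F_j=\sum_{c'}F_{c'}m_{c'j}$ with respect to $f_c$, in a direction $\lambda\in L_c$. This gives

$$F_cm_{cj}\lambda=\partial_\lambda\hat F_j-\sum_{c'}F_{c'}\,\partial_\lambda m_{c'j}.$$

The right side lies in $T$, by (7) and because $\partial_\lambda m_{c'j}\in L_{c'}$. So $(*)$ gives $m_{cj}L_c\subseteq L_c$.

Let $e\in\Delta_c$ and $i\notin e$. The mixed difference over $e\cup\{i\}$ annihilates $m_{cj}1_{x_e=a}$ for every $a$. Hence $m_{cj}$ does not depend on $x_i$. Every $i\notin S_c$ lies outside some scope, which proves the step.

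**Step 3: $m_{cj}$ does not depend on $\hat f$.** Take the cross derivative of $f_c$ along the constant direction $1_j\in\hat L_j$ and a direction $\mu\in\hat L_{j'}$. Symmetry of second derivatives gives

$$\partial_\mu m_{cj}=(\partial_{1_j}m_{cj'})\,\mu.$$

By Step 2, both derivatives in this identity are functions of $x_{S_c}$. By Assumption 1, there is an index $i\notin S_c$. Taking a nonconstant function of $x_i$ for $\mu$ forces $\partial_{1_j}m_{cj'}=0$. Then $\partial_\mu m_{cj}=0$ for all $\mu$. Consequently

$$f_c(x)=\sum_jm_{cj}(x)\hat f_j(x)+\kappa_c(x),$$

where $m_{cj}$ and $\kappa_c$ do not depend on the parameters.

**Step 4: the Jacobian is a permutation at each $x$.** The vector $y=(\hat f_j(x))_j$ ranges over an open set, on which (6) reads

$$\sum_ce^{\kappa_c(x)}\exp\Big(\sum_jm_{cj}(x)y_j\Big)=\sum_je^{y_j}.$$

Exponentials of distinct linear forms are linearly independent, and all coefficients are positive. So every row of $(m_{cj}(x))$ is a standard basis vector, and every standard basis vector occurs. The rows are distinct, because $(f_c(x))_c$ also ranges over an open set.

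Thus $\hat k=k$, the matrix represents a permutation $\sigma_x$, and $\kappa_c(x)=0$. This gives $F_c(x)=\hat F_{\sigma_x(c)}(x)$. By Step 2, $\sigma_x(c)$ depends only on $x_{S_c}$.

**Step 5: the structures match.** Fix $x$ and let $j=\sigma_x(c)$, so that $m_{cj}\ne0$. Suppose that a scope $s\in\hat\Delta_j$ lies in no scope of $\Delta_c$. Then neither does $t=s\setminus S_c$. By Step 1, $m_{cj}1_{x_t=a}\in L_c$. But its mixed difference over $t$, based at $a$, is $\pm m_{cj}\neq0$, a contradiction.

So $\hat L_{\sigma_x(c)}\subseteq L_c$ for every $c$. The parameter counts agree, so these inclusions are equalities. Mixed differences show that $L_c$ determines $\Delta_c$, and hence $\hat\Delta_{\sigma_x(c)}=\Delta_c$. Thus $\hat f$ is a relabeling, contrary to its choice. ∎

## D Proofs of the Corollaries

### D.1 Proof of Corollary 1

Consider the uniform grids with $N$ points per coordinate. On each grid, the values of the potentials have a joint density. There are countably many grids and multinets. So, almost surely, all the exceptional null sets of Theorems 2 and 3 are avoided at once. For any candidate, Assumption 2 holds when $N$ is large. Theorem 2(b) then gives (a).

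For (b), the construction in Theorem 3(a) applies whenever there is a link. It preserves positivity because the potentials are bounded above and away from zero.

Suppose now that there is no link, and take another positive continuous representation with multinet $\mathcal D$. Fix a structure $\Delta$, the set $C$ of classes that have it, and $S=\bigcap\Delta$. Write points as $(b,y)$ with $b\in[0,1]^S$.

Approximate $b$ by grid points. On each sufficiently fine grid, Theorem 3(b) matches the two representations on the corresponding slice by a permutation of $C$. One permutation $\sigma$ occurs infinitely often. By continuity,

$$F_c(b,\cdot)=\hat F_{\sigma(c)}(b,\cdot)\qquad\text{for all }c\in C.\tag{8}$$

We claim that, almost surely, $F_c(b,\cdot)\ne F_{c'}(b,\cdot)$ for all $b$ and all distinct $c,c'\in C$. Choose $i\notin S$, an integer $h>|S|/\alpha$, and points $y^1,\dots,y^h$ with distinct $i$-th coordinates. Consider the Gaussian vector

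$$\zeta(b)=\big(\log F_c(b,y^l)-\log F_{c'}(b,y^l)\big)_{l\le h}.$$

Its covariance dominates the kernel matrix of $\log\varphi_{c,e}$ at $h$ distinct points, for a scope $e\ni i$. By compactness, the density of $\zeta(b)$ is bounded uniformly in $b$.

If $\zeta$ has a zero and Hölder constant at most $A$, then $\|\zeta\|_\infty\le A\varepsilon^\alpha$ at some point of a fixed $\varepsilon$-net. By a union bound, this has probability $O(\varepsilon^{\alpha h-|S|})$, which tends to zero. A union over integers $A$ proves the claim.

Thus $\sigma$ in (8) is unique for each $b$. The sets of $b$ that belong to the different permutations are closed and disjoint, and they cover the connected set $[0,1]^S$. So one permutation works for all $b$. ∎

### D.2 Proof of Corollary 2

Call a box *reduced* if one value of each feature has been deleted. The table entries that occur on a reduced box range over an open set, since each row only has to sum to less than one. Hence the map from the tables to the restrictions $(\log F_c)_c$ is a submersion into $\bigoplus_cL_c$ on that box.

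The conclusions of Theorems 2 and 3 depend only on these restrictions, and preimages of null sets under submersions are null. So, for almost all tables, both theorems apply on every reduced box. Theorem 2(b) gives (a).

Under the hypotheses of (b), take another positive representation with multinet $\mathcal D$. Theorem 3(b) matches it to the true one by a constant permutation on each reduced box. Any two reduced boxes share a point, and for almost all tables the values $F_1(x),\dots,F_k(x)$ are distinct at every point. So the permutations agree.

The reduced boxes cover $\Omega$, so the functions $F_c$ are determined. Almost all tables are faithful to their DAG (Meek, 1995), and therefore $F_c$ determines the Markov equivalence class of $\mathcal G_c$. ∎

### D.3 Proof of Corollary 3

Let $\ell^*$ be the log-likelihood of the empirical distribution. Every candidate has $\ell(\hat{\mathcal D})\le\ell^*$. The multinomial likelihood ratio statistic is bounded in probability, so $\ell(\mathcal D)\ge\ell^*-O_P(1)$.

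If $\hat{\mathcal D}$ does not fit $p$, its distributions stay a positive distance from $p$, because $\mathcal V(\hat{\mathcal D})$ is closed. By Pinsker's inequality, $\ell^*-\ell(\hat{\mathcal D})$ then grows linearly in $M$, which outweighs any difference in penalties.

If $\hat{\mathcal D}\ne\mathcal D$ fits $p$, Theorem 2(b) shows that its penalty is larger by at least $\frac12\log M$, while its gain in likelihood is $O_P(1)$. There are finitely many candidates, so the claim follows. ∎
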